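# The maximal sample variance over interval data is computable in linear expected time, and hard instances have probability $e^{-\Omega(n^2)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximizing the sample variance of $n$ numbers, each known only to lie in an interval, is NP-hard. Rada, Černý and Sokol analyzed an algorithm of Ferson et al. on random intervals whose centers have a Lipschitz distribution function and whose radii have a moment of order above one. They obtained average time $O(n^{1+\epsilon})$, and bounded the probability of exponential time by $e^{-n\log\log n}$. We give a deterministic exact algorithm for which these bounds become $O(n)$ and $e^{-\Omega(n^2)}$. The first is optimal, and so is the second under the randomized exponential time hypothesis.

The algorithm also needs weaker assumptions. The average time stays linear when the distribution function of the centers is only Hölder continuous with exponent above $(\sqrt5-1)/2$. For every positive Hölder exponent and every positive moment of the radii, the average time is polynomial and the tail bound persists.

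## 1. Introduction and motivation

### 1.1. Problem formulation

Given intervals $[\underline x_i,\overline x_i]$, $i=1,\dots,n$, with $n\ge2$, we want to solve
$$
\max V(x)\quad\text{s.t.}\quad \underline x\le x\le\overline x,\qquad
V(x):=\frac1n\sum_{i=1}^n\Big(x_i-\frac1n\sum_{j=1}^n x_j\Big)^2. \tag{1.1}
$$
This problem is NP-hard. Ferson, Ginzburg, Kreinovich, Longpré and Aviles (2005) gave an exact method, the *FGKLA algorithm*. Rada, Černý and Sokol (2019), cited below as RČS, implemented it in time $O(n\log n+n2^\omega)$. Here $\omega$ is the clique number of the intersection graph of the *narrowed intervals*, obtained by shrinking each interval by the factor $n$ about its center. They then estimated $\omega$ for random data.

As in RČS, time counts arithmetic operations and comparisons, and $\log$ is the natural logarithm.

### 1.2. Summary of results

**An algorithm that is not governed by the clique number.** Section 2 describes a dynamic program that processes intervals from the widest to the narrowest. It is correct on every input and uses no information about the distribution of the data.

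**Optimal behavior in the probabilistic setting.** In the model of RČS, both parts of their main result improve:

| | RČS | This paper |
|---|---|---|
| Average time | $O(n^{1+1/\log\log n})$ | $O(n)$ |
| Probability of time $2^{\Omega(n)}$ | $e^{-n\log\log n}$ | $e^{-\Omega(n^2)}$ |

More generally, time $T$ is exceeded with probability $e^{-\Omega(\log^2T)}$ for every $T\ge n^{1+\epsilon}$.

**A wider class of distributions.** Suppose the centers have $\beta$-Hölder distribution functions and the radii have bounded moments of order $p$. Put $\kappa=\min\{\beta,p\}$. Section 3 proves the following.

1. If $\kappa>(\sqrt5-1)/2\approx0.618$, the average time is $O(n)$ for $p>1$ and $O(n\log n)$ for $p\le1$.
2. For every $\kappa>0$, the average time is $O(n^{1/(2\kappa)+7/2})$, and exponential time has probability $e^{-\Omega(n^2)}$.

For $\beta<1$, the FGKLA algorithm can need time $2^{\Omega(n^{1-\beta})}$ on average. Section 4 shows that, under standard complexity hypotheses, neither the rate $n^2$ nor the leading term $1/(2\kappa)$ can be improved.

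### 1.3. Motivation from statistics

When observations are rounded or censored, (1.1) is the largest sample variance consistent with what was observed. This is an instance of partial identification (Manski 2003). The weaker assumptions admit several natural situations: unbounded densities, heavy-tailed error bounds such as absolute values of Cauchy variables, and observations pooled from different populations.

### 1.4. Related work

To our knowledge, RČS give the best previous probabilistic bounds for (1.1). If no narrowed interval lies in the interior of another, the problem is solvable in time $O(n\log n)$ (Dantsin et al. 2006) and even $O(n)$ (Xiang et al. 2007). This condition is restrictive for random data: with independent uniform centers and radii, the expected number of violating pairs is of order $n$. A pseudopolynomial method appears in Černý and Hladík (2014).

Our algorithm borrows from the knapsack literature. Reduction to a *core* around the continuous optimum is due to Balas and Zemel (1980). Lists of undominated partial solutions go back to Nemhauser and Ullmann (1969), and pruning a dynamic program by bounds to Morin and Marsten (1976). Beier and Vöcking (2004) combined cores and dominance to solve uniformly random knapsack instances in expected time $O(n\operatorname{polylog}n)$.

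The analysis uses isolation, introduced by Mulmuley, Vazirani and Vazirani (1987) and developed for random optimization by Beier and Vöcking (2006). Röglin and Teng (2009) extended it to many near-optimal solutions and derived expected polynomial time from pseudopolynomial algorithms. Our Lemma 3.5 is a variant of their generalized winner gap. Their results concern linear functions with independent coefficients of bounded density. In (1.1) every center also enters a quadratic term, and our centers need not have densities.

## 2. The envelope algorithm

Write $c_i=\frac12(\underline x_i+\overline x_i)$ for the centers and $r_i=\frac12(\overline x_i-\underline x_i)$ for the radii. For notational purposes, number the intervals so that $r_1\ge\dots\ge r_n$, breaking ties by input position. Put $a_i=nc_i$ and $y_0=\sum_i c_i$.

For a vector $v$ indexed by any subset of $\{1,\dots,n\}$, define
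$$
W(v)=\sum_i r_iv_i,\qquad P(v)=2\sum_i a_ir_iv_i,\qquad q_v(y)=P(v)-(y+W(v))^2 .
$$
For $v\in[-1,1]^n$, let $z(v)=y_0+W(v)$ and $f(v)=P(v)-z(v)^2$. If $v$ is split into two parts $\sigma$ and $u$, then
$$
f(\sigma,u)=P(u)+q_\sigma\big(y_0+W(u)\big). \tag{2.1}
$$
The convex function $V$ attains its maximum at a vertex $x_i=c_i+r_is_i$, where $s\in\{\pm1\}^n$. At such a vertex,
$$
n^2V(x)=n\sum_i(c_i^2+r_i^2)+f(s).
$$
It therefore suffices to compute $f^*:=\max_{s\in\{\pm1\}^n}f(s)$.

Let $U_0$ be the maximum of the concave function $f$ over the whole cube, and let $t_0$ be the value of $z$ at a maximizer. Lemma 2.3 shows that $t_0$ is unique.

**Definition 2.1.** Only indices with positive radius are considered here.

- The *core* is $\mathcal C=\{i:|a_i-t_0|\le2r_1\}$. Its size is $m$.
- Let $f_j^\pm$ be the maximum of $f$ over vertices with $s_j=\pm1$. Index $j$ is *ambiguous* if $|f_j^+-f_j^-|\le7r_j^2$. The number of ambiguous indices is $A$.
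- A prefix $\sigma\in\{\pm1\}^j$ is *critical* if it has a *witness* $u\in[-1,1]^{n-j}$ with
$$f(\sigma,u)=\max_{\sigma'\in\{\pm1\}^j}f(\sigma',u)\ge f^*-r_j^2.$$
The number of critical prefixes of length $j$ is $N_j$, and $N=\max\{1,\max_jN_j\}$.

An initial segment of a critical prefix is critical: move the omitted signs into the witness.

**Theorem 2.2 (properties of Algorithm 1).**

(a) Algorithm 1 solves (1.1) on every input.

(b) Its running time is $O\big(n+(m+AN)\log n\big)$.

### 2.1. Idea of the algorithm

Once the signs of the widest intervals are chosen, the continuous relaxation of the remaining problem is accurate to within the square of the next radius. This allows increasingly strict pruning.

A *face* is obtained by fixing some coordinates to signs and leaving the others free in $[-1,1]$.

**Lemma 2.3.** Let $u$ maximize $f$ on a face, and put $U=f(u)$ and $t=z(u)$.

(a) If $i$ is free and $r_i(a_i-t)\ne0$, then $u_i=\operatorname{sgn}(a_i-t)$. Every $v$ in the face satisfies
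$$
f(v)=U-(z(v)-t)^2-2\sum_{i\text{ free}}r_i\,|a_i-t|\,|v_i-u_i|. \tag{2.2}
$$

(b) If all free radii are at most $\rho$, the face has a vertex $s$ with $f(s)\ge U-\rho^2$.

*Proof.* The $i$th partial derivative at $u$ is $2r_i(a_i-t)$, which gives the signs. Expanding the square gives
$$f(v)-f(u)=2\sum_i r_i(a_i-t)(v_i-u_i)-(z(v)-t)^2,$$
and (2.2) follows.

For (b), set all free coordinates with $r_i(a_i-t)=0$ to $-1$ and switch them to $+1$ one at a time. The value of $z$ passes from at most $t$ to at least $t$ in steps of at most $2\rho$. At some vertex on the way, $|z-t|\le\rho$. Apply (2.2). ∎

For an index set $S$, let $\Psi_S(y)=\max\{q_u(y):u\in[-1,1]^S\}$, and let $t_S(y)=y+W(u)$ for a maximizer $u$. The sign condition shows that $t=t_S(y)$ solves
$$
y\in t+\sum_{i\in S}r_i\operatorname{Sgn}(t-a_i), \tag{2.3}
$$
where $\operatorname{Sgn}$ is the sign function with $\operatorname{Sgn}0=[-1,1]$. The sum is nondecreasing in $t$, so the solution is unique, and
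$$
t_S\text{ is nondecreasing and 1-Lipschitz},\qquad \Psi_S'=-2t_S. \tag{2.4}
$$
For the derivative, insert the maximizer for $y$ at $y'$ to get $\Psi_S(y')\ge\Psi_S(y)-2t_S(y)(y'-y)-(y'-y)^2$, and then exchange $y$ and $y'$.

The face with fixed part $\sigma$ and free set $S$ has
$$U=P(\sigma)+\Psi_S(y_0+W(\sigma)),\qquad t=t_S(y_0+W(\sigma)).$$

Part (a) of the next lemma is the fixing rule of Ferson et al. in our notation.

**Lemma 2.4.** Let $v\in[-1,1]^n$, $v_i=\pm1$ and $r_i>0$. Suppose that reversing $v_i$ does not increase $f$.

(a) If $|a_i-z(v)|>r_i$, then $v_i=\operatorname{sgn}(a_i-z(v))$.

(b) If $f(v)\ge U_0-r_1^2$ and $i\notin\mathcal C$, then $v_i=\operatorname{sgn}(a_i-t_0)$.

*Proof.* The reversal lowers $f$ by $4r_i\big(v_i(a_i-z(v))+r_i\big)\ge0$, which proves (a). In (b), identity (2.2) gives $|z(v)-t_0|\le r_1$, so (a) applies. ∎

We *freeze* each coordinate outside the core at $\operatorname{sgn}(a_i-t_0)$, or at $+1$ if $r_i=0$. Since $f^*\ge U_0-r_1^2$, some optimal vertex agrees with the frozen signs.

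The core indices are processed one at a time. A *state* $\sigma$ assigns signs to the processed indices. A *completion* $u$ consists of the frozen signs and values in $[-1,1]$ for the unprocessed core indices. The completions of a state $\sigma$ form a face, whose values from Lemma 2.3 are denoted $U(\sigma)$ and $t(\sigma)$. Put
$$
\Lambda(y)=\max\{P(u):u\text{ is a completion},\ y_0+W(u)=y\},
$$
with $\max\emptyset=-\infty$. This function is concave.

The algorithm keeps a list $\mathcal L$ of states sorted by $W$, and hence by $t$.

**Algorithm 1 (envelope algorithm).**

1. Compute $U_0$, $t_0$ and $\mathcal C$. Let $\mathcal L$ contain only the empty state, which has $U=U_0$ and $t=t_0$. Set $M:=U_0$ and $\tau:=U_0-r_1^2$.
2. For each $j\in\mathcal C$, in order of decreasing radius:
   - **Trim.** Set $\tau:=\max\{\tau,M-r_j^2\}$. While the first or last state of $\mathcal L$ has $U(\sigma)<\tau$, delete it. Let $t^-$ and $t^+$ be the $t$-values of the first and last remaining states.
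   - **Skip.** If $a_j>t^++r_j/4$, extend every state by $\sigma_j=+1$. If $a_j<t^--r_j/4$, extend every state by $\sigma_j=-1$.
   - **Branch.** If neither inequality holds, extend every state in both ways. Compute the upper envelope of the parabolas $q_\sigma$ of these extensions. This covers $\mathbb R$ by closed intervals $I_\sigma$, each assigned one state attaining the envelope there. Let $\mathcal L$ consist of the assigned states with
   $$\max_{y\in I_\sigma}\big(q_\sigma(y)+\Lambda(y)\big)\ge\tau,$$
   where $j$ now counts as processed. Compute their values $U$ and $t$, and set $M:=\max_{\sigma\in\mathcal L}U(\sigma)$.
3. Return $\frac1n\sum_i(c_i^2+r_i^2)+M/n^2$.

*Proof of Theorem 2.2.* **(a) Correctness.** We show that $M=\max_{\mathcal L}U$ and $\tau\le f^*$ hold throughout, together with the following invariant.

> (I) If a completion $u$ satisfies $\max_\sigma f(\sigma,u)\ge\tau$, where $\sigma$ ranges over all states, then this maximum is attained in $\mathcal L$.

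All three statements hold initially. Applying (I) to the completion taken from an optimal vertex gives $M\ge f^*$.

In a trim, Lemma 2.3(b) gives $M-r_j^2\le f^*$, so $\tau\le f^*$ persists. Deleting states with $U<\tau$ affects neither (I) nor $M$. Afterwards,
$$
\tau\ge M-r_j^2\ge f^*-r_j^2. \tag{2.5}
$$

Next, (I) holds for the set of all extensions of states in $\mathcal L$. Indeed, suppose $(\sigma,b)$ is a best new state for $u$ and has value at least $\tau$. Then $\sigma$ is a best old state for the completion $(b,u)$, so it can be replaced by a member of $\mathcal L$.

Consider a skip with sign $+1$, the other case being symmetric. By Lemma 2.3(a), the values $U$ and $t$ do not change. By (2.2), every omitted extension satisfies
$$
f(\sigma,-1,u)\le U(\sigma)-4r_j(a_j-t(\sigma))<M-r_j^2\le\tau,
$$
so (I) is preserved.

In a branch, let $u$ be as in (I). By (2.1), a state whose interval contains $y_0+W(u)$ is best for $u$. It passes the test, so (I) is again preserved.

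At the end, every face is a single vertex. Hence $M=f^*$.

**(b) Complexity.** *There are at most $A$ branches.* Suppose the algorithm branches at $j$. The last state has $U\ge f^*-r_j^2$ by (2.5), and $a_j\le t^++r_j/4$. Take a maximizer on its face and set its $j$th coordinate to $-1$. If $a_j<t^+$, nothing changes. Otherwise (2.2) bounds the loss by $4r_j^2+r_j^2$. Lemma 2.3(b) now gives $f_j^-\ge f^*-7r_j^2$. The first state gives the same bound for $f_j^+$, so $j$ is ambiguous.

*The list never has more than $N$ states.* It grows only in a branch. Let $\sigma$ survive the branch at $j$. The test provides a completion $u$ for which $\sigma$ is best among the extensions and $f(\sigma,u)\ge\tau$. By (I), $\sigma$ is best for $u$ among all states.

Put $v=(\sigma,u)$, and obtain $v'$ by choosing all of the first $j$ signs of $v$ optimally, including the frozen ones. Since $f(v')\ge\tau\ge U_0-r_1^2$, Lemma 2.4(b) shows that $v'$ keeps the frozen signs. Thus $f(v')=f(v)$, and $(v_1,\dots,v_j)$ is critical by (2.5). Different states give different prefixes.

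*Implementation.* Equation (2.3) is solved in linear time by evaluating its right side at the median of the remaining $a_i$ and discarding half of them. Step 1 therefore takes time $O(n)$.

Only the core is sorted. Keep its unprocessed indices in a balanced search tree keyed by $a_i$, with subtree sums of $r_i$ and $a_ir_i$. A deletion, a solution of (2.3), or an evaluation of $\Lambda$ takes time $O(\log n)$. The last is a continuous knapsack problem, solved greedily in order of decreasing $a_i$.

Store $W(\sigma)$ and $P(\sigma)$ relative to common offsets, so that a skip updates the list in constant time. Charge each deletion of a state to its creation.

The functions $q_\sigma(y)+y^2$ are linear with slopes $-2W(\sigma)$. After merging the two sorted lists of extensions, their envelope is therefore found in linear time. The concave function $q_\sigma+\Lambda$ has its maximum $U(\sigma)$ at $t(\sigma)-W(\sigma)$. The test needs one evaluation, at the point of $I_\sigma$ nearest to this one. A branch thus costs $O(N\log n)$, and all other work costs $O(n+m\log n)$. ∎

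**Remark 2.5.** On rational input, all numbers computed have polynomial bit size. Running Algorithm 1 in parallel with the implementation of RČS also retains their worst-case bound $O(n\log n+n2^\omega)$.

## 3. A probabilistic model

In the following assumption, indices refer to the input order.

**Assumption 3.1 (the probabilistic model).** There are constants $0<\beta\le1$, $p>0$ and $L,\gamma\ge1$, independent of $n$, such that:

(A) $\Pr[c_i\in I\mid r_i]\le L|I|^\beta$ for every $i$ and every interval $I$ of length $|I|\ge2^{-n}$.

(B) $\frac1n\sum_i\mathsf E r_i^p\le\gamma$.

(C) The $n$ pairs $(c_i,r_i)$ are independent.

The model of RČS is the case where $\beta=1$, $p>1$, the pairs are identically distributed, each center is independent of its radius, and (A) holds at all lengths. Our restriction on $|I|$ also admits discrete data.

Put
$$
\kappa=\min\{\beta,p\},\qquad
\lambda=\min\Big\{\frac1\kappa-1,\ \frac1{2\kappa}+\frac52\Big\},\qquad
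\theta=1-\kappa+\lambda .
$$
Constants below depend only on $\beta,p,L,\gamma$ and, where they occur, $\epsilon$ and $\delta$.

**Theorem 3.2.** Under Assumption 3.1:

(a) $\mathsf EA=O(n^{1-\kappa})$. If $p>1$, then $\mathsf Em=O(n^{1-\beta(1-1/p)/2})$.

(b) There is $\eta>0$ such that, for every $\epsilon>0$ and all sufficiently large $n$,
$$\Pr[N>n^\lambda T]\le e^{-\eta\log^2T}\qquad\text{for all }T\ge n^\epsilon .$$

**Corollary 3.3 (main result).** Let $\mathsf T$ be the running time of Algorithm 1, and let $\epsilon>0$.

(a) The average time is $O(n+n^{\theta+\epsilon})$ if $p>1$, and $O(n\log n+n^{\theta+\epsilon})$ for every $p>0$. In particular,
$$\mathsf E\mathsf T=O(n)\qquad\text{if }p>1\text{ and }\beta>\tfrac{\sqrt5-1}2 .$$

(b) For large $n$ and all $T\ge n^{1+\lambda+\epsilon}$, we have $\Pr[\mathsf T>T]\le e^{-\Omega(\log^2T)}$. In particular, for every $\delta>0$,
$$\Pr[\mathsf T>2^{\delta n}]\le e^{-\Omega(n^2)}.$$

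*Proof.* Since $A\le n$,
$$
\mathsf E[AN]\le n^{\lambda+\epsilon/2}\,\mathsf EA+n\,\mathsf E\big[N\,\mathbf 1\{N>n^{\lambda+\epsilon/2}\}\big].
$$
Integrating the tail in Theorem 3.2(b) shows that the last term tends to zero. Theorems 2.2 and 3.2(a) now give the bounds in (a). Finally, $\theta\le1/\kappa-\kappa<1$ when $\kappa>(\sqrt5-1)/2$.

For (b), put $\nu=\epsilon/(2(1+\lambda+\epsilon))$. Then $T^{1-\nu}\ge n^{1+\lambda+\epsilon/2}$ and $T^\nu\ge n^{\epsilon/2}$. Since $\mathsf T=O(nN\log n)$, the event $\mathsf T>T$ implies $N>n^\lambda T^\nu$ for large $n$. Apply Theorem 3.2(b). ∎

### 3.1. Proof of Theorem 3.2

**Notation.** We usually condition on all radii and return to the order $r_1\ge\dots\ge r_n$. The $a_i$ are then independent. By (A), each falls in a given interval of length $\ell$ with probability at most
$$
Q(\ell):=L(\ell/n)^\kappa+L2^{-\kappa n}.
$$
Also, $\sum_i\mathsf Er_i^\kappa\le\gamma n$ by Jensen's inequality. A *$\Delta$-maximizer* of a function is a point whose value is within $\Delta$ of the maximum.

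**Proof of (a).** Condition on the radii and on all centers except $c_j$. Maximizing over the signs other than $s_j$ gives
$$
f_j^\pm=\pm2nc_jr_j-(c_j\pm r_j)^2+g(c_j\pm r_j),
$$
where $g$ is a maximum of affine functions whose coefficients do not involve $c_j$. Hence
$$
f_j^+-f_j^-=4(n-1)r_jc_j+\big(g(c_j+r_j)-g(c_j-r_j)\big).
$$
The bracket is nondecreasing in $c_j$, because $g$ is convex. Ambiguity of $j$ therefore confines $c_j$ to an interval of length at most
$$\frac{14r_j^2}{4(n-1)r_j}\le\frac{7r_j}{n}.$$
Thus $\mathsf EA\le\mathsf E\sum_jQ(7r_j)=O(n^{1-\kappa})$.

Any two centers in the core differ by at most $4r_1/n$. For $p>1$ we have $\mathsf Er_1^\beta\le(\gamma n)^{\beta/p}$. Counting pairs gives
$$
\mathsf E[m(m-1)]\le n^2L\big(\mathsf E(8r_1/n)^\beta+2^{-\beta n}\big)=O(n^{2-\beta(1-1/p)}).
$$
The bound on $\mathsf Em$ follows from Jensen's inequality. ∎

Part (b) uses two elementary lemmas.

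**Lemma 3.4 (trimmed sums).** Let $\zeta_i\ge0$ be finitely many independent variables with $\sum_i\mathsf E\zeta_i\le\mu$. Let $Z$ be their sum with the $k$ largest terms omitted. Then $\Pr[Z>X\mu]\le X^{-k}$ for every $X>0$.

*Proof.* Sum $\zeta_{i_1}\cdots\zeta_{i_k}$ over all ordered tuples of distinct indices. Summing over one index at a time shows that the result is at least $Z^k$. Its expectation is at most $\mu^k$. Apply Markov's inequality. ∎

**Lemma 3.5 (isolation).** Let $\xi_i$, $i\in J$, be independent, and suppose $\xi_i$ falls in any closed interval of length $\Delta$ with probability at most $\alpha_i$. For any fixed $g:\{\pm1\}^J\to\mathbb R$, the function $g(\sigma)+\sum_i\xi_i\sigma_i$ has at least $2^k$ distinct $\Delta$-maximizers with probability at most $(2\sum_i\alpha_i)^k$.

*Proof.* Given that many $\Delta$-maximizers, choose a coordinate $i_1$ on which they disagree, and keep those with a most frequent sign $b_1$ there. This can be done $k$ times, producing distinct indices $i_1,\dots,i_k$ and signs $b_1,\dots,b_k$.

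Let $M_l^\pm$ be the maximum of the function subject to $\sigma_{i_h}=b_h$ for $h<l$ and $\sigma_{i_l}=\pm1$. By construction, all the events $E_l=\{|M_l^+-M_l^-|\le\Delta\}$ occur.

Now fix the indices and signs in advance. The difference $M_l^+-M_l^-$ equals $2\xi_{i_l}$ plus a function of the variables other than $\xi_{i_1},\dots,\xi_{i_l}$. Thus only $E_1$ involves $\xi_{i_1}$, and it has conditional probability at most $\alpha_{i_1}$ given the other variables. Integrating out $\xi_{i_1},\xi_{i_2},\dots$ in this order gives $\Pr[E_1\cap\dots\cap E_k]\le\prod_l\alpha_{i_l}$. Sum over all choices of indices and signs. ∎

**Parameters for the proof of (b).** Fix an integer $k$ with $1\le k\le\kappa n/2$, and put
$$
X=2^k,\quad K=(8L\gamma X^2n^{1-\kappa})^{1/(2\kappa)},\quad R=(\gamma nX)^{1/\kappa},\quad \rho_0=\tfrac14(2nLX)^{-1/\kappa}.
$$
Note that $K\ge2X\ge2(k+1)$. For large $n$, uniformly in $k$,
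$$
nL2^{-\kappa n}\le\frac1{4X}. \tag{3.1}
$$
By Lemma 3.4, with probability at least $1-X^{-k}$,
$$
\sum_{i>k}r_i^\kappa\le\gamma nX. \tag{3.2}
$$
From now on, condition on radii satisfying (3.2). In particular, $r_i\le R$ for $i>k$.

Call $j$ *regular* if $j>k$ and $r_j\ge\rho_0$. When a regular $j$ is fixed, write
$$
\rho=r_j,\quad d=\rho/K,\quad Y=K\rho,\quad B=\{k+1,\dots,j\},\quad S=\{j+1,\dots,n\}.
$$

The next lemma holds simultaneously for all $y$. This is how we handle the dependence of $y_0$ on the centers.

**Lemma 3.6.** Except with probability $(nX)^{O(1)}X^{-k}$, statements (G1)–(G3) hold for every regular $j$, and (G4) holds.

- **(G1)** For every $y$, fewer than $2X$ vectors $\sigma\in\{\pm1\}^B$ are $2d^2$-maximizers of $q_\sigma(y)$.
- **(G2)** For every $y$, the $2\rho^2$-maximizers of $P(\sigma)+\Psi_S(y+W(\sigma))$ on $\{\pm1\}^B$ have fewer than $2X$ distinct restrictions to $\{i\in B:r_i>Y\}$.
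- **(G3)** For every closed interval $I$ of length $d$, we have $\sum_{i\in S:\,a_i\in I}r_i\le Y$.
- **(G4)** No closed interval of length $4n\rho_0$ contains $a_i$ for more than $k$ indices $i$.

*Proof.* By a union bound, it suffices to treat one regular $j$.

*(G1) and (G2).* Take, respectively,
$$(\Psi,H,\underline r)=(\Psi_\emptyset,\,B,\,\rho)\qquad\text{or}\qquad(\Psi,H,\underline r)=(\Psi_S,\,\{i\in B:r_i>Y\},\,Y).$$
Put $\Delta=2(\underline r/K)^2$ and $F_y(\sigma)=P(\sigma)+\Psi(y+W(\sigma))$. In both cases, failure means that for some $y$ the $\Delta$-maximizers of $F_y$ have at least $2X$ restrictions to $H$.

For $l\in H$ we have $r_l^{-\kappa}\le\underline r^{-2\kappa}r_l^\kappa$. Hence (3.1) and (3.2) give
$$
\sum_{l\in H}Q(\Delta/r_l)\le\frac{2L\gamma Xn^{1-\kappa}}{K^{2\kappa}}+\frac1{4X}=\frac1{2X}. \tag{3.3}
$$

Suppose failure occurs at $y$, and let two $\Delta$-maximizers differ at $i\in H$. On $[-1,1]^B$, the $i$th partial derivative of $F_y$ has the form $2r_i(a_i-t)$ with $|t-y|\le nR$. If $|a_i-y|>2nR$, one sign at $i$ would always beat the other by more than $4r_inR>\Delta$. Hence $|a_i-y|\le2nR$.

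Round $y$ towards $a_i$ to a point
$$y'=a_i+\frac{\ell\Delta}{4nR},\qquad \ell\in\mathbb Z,\quad|\ell|\le\frac{8n^2R^2}\Delta .$$
By (2.4), each difference $F_y(\sigma)-F_y(\sigma')$ is $4nR$-Lipschitz in $y$. Our vectors are therefore $2\Delta$-maximizers of $F_{y'}$. At least $X$ of their restrictions to $H$ share a sign $b$ at $i$.

Fix $(i,\ell,b)$ in advance and condition on all $a_l$ with $l\notin H\setminus\{i\}$. This determines $y'$ and $\Psi$. Set $\sigma_i=b$ and maximize $F_{y'}$ over the coordinates in $B\setminus H$. The resulting function on $\{\pm1\}^{H\setminus\{i\}}$ has the form in Lemma 3.5, with $\xi_l=2a_lr_l$. By (3.3), it has at least $X$ distinct $2\Delta$-maximizers with probability at most $X^{-k}$. Since $\Delta\ge2(\rho_0/K)^2$, there are only $(nX)^{O(1)}$ triples $(i,\ell,b)$.

*(G3).* It suffices to consider $I=[a_l,a_l+d]$ with $l\in S$. Condition on $a_l$, and put $\zeta_i=r_i\mathbf 1\{a_i\in I\}$ for $i\in S\setminus\{l\}$. Since $r_i\le\rho^{1-\kappa}r_i^\kappa$ on $S$,
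$$
\sum_i\mathsf E\zeta_i\le\sum_{i\in S}r_iQ(d)\le\frac{\rho K^\kappa}{8X}+\frac{\rho}{4X}\le\frac{Y}{4X}.
$$
By Lemma 3.4, except with probability $X^{-k}$, the sum in (G3) is at most $(k+1)\rho+Y/4\le Y$. There are at most $n$ choices of $l$.

*(G4).* Again it suffices to consider intervals starting at some $a_l$. By (3.1) and the choice of $\rho_0$, the failure probability is at most $n\big(nQ(4n\rho_0)\big)^k\le nX^{-k}$. ∎

The counting that follows is deterministic. Assume (G1)–(G4).

**Lemma 3.7.** Fix a regular $j$ and an axis-parallel square of side $D\ge d$. Consider the vectors $\sigma\in\{\pm1\}^B$ that maximize $q_\sigma(y)$ for some $y$ with $(W(\sigma),y)$ in the square. There are at most $6XD/d$ of them.

*Proof.* Choose one such point for each vector. Let $(W,y)$ and $(W',y')$ belong to $\sigma$ and $\sigma'$. Optimality at $y$ and at $y'$ gives
$$
0\le q_\sigma(y)-q_{\sigma'}(y)\le-2(W-W')(y-y'). \tag{3.4}
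$$
Cover the square by a grid of half-open cells of side $d$, with at most $D/d+1$ rows and columns. By (3.4), no chosen point exceeds another in both coordinates. Each rising diagonal of the grid thus contains at most one occupied cell, so at most $3D/d$ cells are occupied.

Again by (3.4), all vectors in one cell are $2d^2$-maximizers for a common $y$. By (G1), there are fewer than $2X$ of them. ∎

**Lemma 3.8.** Every regular $j$ satisfies $N_j\le108X^3K^2$ and $N_j\le12X^2n^3K$.

*Proof.* Write a critical prefix of length $j$ as $(\pi,\sigma)$, with $\pi\in\{\pm1\}^k$ and $\sigma\in\{\pm1\}^B$. For a witness $u$, put
$$y_\pi=y_0+W(\pi),\qquad y_\sigma=y_\pi+W(u).$$
By (2.1), $\sigma$ maximizes $q_{\sigma'}(y_\sigma)$ over $\sigma'\in\{\pm1\}^B$.

*First bound.* Fix $\pi$, and let $F(\sigma)=P(\sigma)+\Psi_S(y_\pi+W(\sigma))$. The maximum of $f$ on the face fixed by $(\pi,\sigma)$ is $P(\pi)+F(\sigma)$. By Lemma 2.3(b), it is at most $f^*+\rho^2$ for every $\sigma$. For a critical prefix, the witness already attains at least $f^*-\rho^2$. Hence $\sigma$ is then a $2\rho^2$-maximizer of $F$, and (2.2) gives
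$$
\big|y_\sigma+W(\sigma)-t_S(y_\pi+W(\sigma))\big|\le\sqrt2\,\rho. \tag{3.5}
$$
Group these vectors $\sigma$ by their restriction to $\{i\in B:r_i>Y\}$. By (G2), there are fewer than $2X$ groups.

We claim that $W$ varies by at most $6Y$ within a group. Suppose instead that two members satisfy $D:=W(\sigma')-W(\sigma)>6Y$. Change $\sigma$ into $\sigma'$ one coordinate at a time. Each step changes $W$ by at most $2Y$, so some intermediate vector $\sigma^1$ has $W(\sigma^1)$ within $Y$ of $W(\sigma)+D/2$. The vector $\sigma^2=\sigma+\sigma'-\sigma^1$ is also a sign vector. After exchanging $\sigma^1$ and $\sigma^2$ if necessary,
$$
W(\sigma^1)=W(\sigma)+h,\qquad W(\sigma^2)=W(\sigma')-h,\qquad 2Y<h\le D/2 .
$$
Put $w=y_\pi+W(\sigma)$. Since $P$ is linear, (2.4) gives
$$
4\rho^2\ge F(\sigma^1)+F(\sigma^2)-F(\sigma)-F(\sigma')=2\int_w^{w+h}\big(t_S(x+D-h)-t_S(x)\big)\,\mathrm dx .
$$
By (2.3) and (G3), if $x<x'$ and $t_S(x')-t_S(x)\le d$, then $x'-x\le d+2Y\le3Y$. Since $D-h>3Y$, the integrand exceeds $d$. The right side therefore exceeds $4Yd=4\rho^2$, a contradiction. This proves the claim.

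By (2.4), the function $W\mapsto t_S(y_\pi+W)-W$ is 1-Lipschitz. So (3.5) shows that $y_\sigma$ varies by at most $6Y+2\sqrt2\rho\le9Y$ within a group. Lemma 3.7 bounds the size of each group by $54XY/d=54XK^2$. Multiplying by $2X$ groups and $X$ choices of $\pi$ proves the first bound.

*Second bound.* Let $s$ be a critical prefix of length $j$ with witness $u$, and put $z=z(s,u)$. Let $l$ be the largest index in $B$ with $|a_l-z|\le r_l$, or $l=k$ if there is none. By Lemma 2.4(a), $s_i=\operatorname{sgn}(a_i-z)$ for $l<i\le j$. For a given $l$, this leaves at most $n$ possibilities for these signs.

If $l=k$, the first $l$ signs have at most $X$ possibilities. Otherwise $l$ is regular, and $(s_1,\dots,s_l)=(\pi,\sigma)$ is critical with witness $(s_{l+1},\dots,s_j,u)$. For this witness, $z=y_\sigma+W(\sigma)$, so
$$
|y_\sigma-y_\pi|\le(n-1)r_l,\qquad |W(\sigma)-(a_l-y_\pi)|\le nr_l .
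$$
Lemma 3.7, applied at index $l$ to a square of side $2nr_l$, leaves at most $12XnK$ vectors $\sigma$ for each $\pi$. Summing over $l$ and $\pi$ gives $N_j\le n\cdot n\cdot X\cdot12XnK$. ∎

**Completion of the proof of (b).** For $j\le k$ we have $N_j\le X$. It remains to treat $j>k$ with $0<r_j<\rho_0$.

Let $l$ be the largest regular index, or $l=k$ if there is none. The first $l$ signs of a critical prefix of length $j$ form a critical prefix. They place the value of $z$ at any witness within $n\rho_0$ of a known point. By Lemma 2.4(a), the sign at $i\in\{l+1,\dots,j\}$ is determined unless $a_i$ is within $2n\rho_0$ of that point. By (G4), at most $k$ signs remain undetermined. Thus $N_j\le XN_l$.

Combine this with Lemma 3.8 and the definition of $K$, and remove the conditioning on the radii. For some constant $C\ge2/\kappa$,
$$
\Pr[N>2^{Ck}n^\lambda]\le(n2^k)^{O(1)}\,2^{-k^2}.
$$
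Since $N\le2^n$, we may assume $n^\epsilon\le T\le2^n$. Choose $k=\lfloor(\log_2T)/C\rfloor$. For large $n$ we have $1\le k\le\kappa n/2$ and $\log n=O(k)$, so the right side is at most $2^{-k^2/2}$. This proves Theorem 3.2. ∎

## 4. Concluding remarks and comments

An exact algorithm must read all intervals, so linear average time is optimal. For the other bounds we use the exponential time hypothesis (ETH) and its strong form (SETH), both for bounded-error randomized algorithms. The two propositions below count bit operations. On their inputs, this multiplies the time of Algorithm 1 by a polynomial whose degree does not depend on $\kappa$.

### 4.1. The rate $n^2$ in the tail bound is optimal

**Proposition 4.1.** Assume randomized ETH. Fix an integer $b\ge1$, and let all centers and radii be independent uniform binary fractions in $[0,1)$ with $n^b$ bits. There is $\delta>0$ such that, for every exact algorithm and infinitely many $n$, the running time exceeds $2^{\delta n}$ with probability at least $2^{-2n^2-2}$.

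*Proof.* By the sparsification lemma (Impagliazzo, Paturi and Zane 2001), ETH implies that 3-SAT needs time exponential in the number of variables plus clauses. The textbook reduction to Partition produces linearly many integers of linear bit length, and we may pad the instance with zeros. Hence, for some $\delta>0$, no bounded-error algorithm solves Partition for $n$ integers $0\le w_i<2^{n/4}$ in time $O(2^{2\delta n})$.

Given such integers, put $h=2^{-\lceil n/4\rceil}$. Consider the event that $c_i\in[0,2^{-n})$ and $r_i\in[hw_i,hw_i+2^{-n})$ for all $i$. It has probability $2^{-2n^2}$. On this event,
$$
f^*=-h^2\min_{s\in\{\pm1\}^n}\Big(\sum_iw_is_i\Big)^2+O(n^22^{-n}),
$$
so the value of (1.1) decides the Partition instance for large $n$.

Suppose the stated bound fails for all large $n$. Sample the data conditionally on this event and run the algorithm for $2^{\delta n}$ steps. It finishes with probability at least $3/4$, a contradiction. ∎

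### 4.2. The price of heavy tails: the term $1/(2\kappa)$ is optimal

We use the following theorem of Abboud et al. (2022). Under SETH, for every $\epsilon>0$ there is $\delta>0$ such that Subset Sum with $\ell$ items and target $Z$ cannot be solved in time $O(Z^{1-\epsilon}2^{\delta\ell})$. Their reduction also transfers the randomized hypothesis. By the standard reduction to Partition, instances with $\ell$ items and total sum $Z$ cannot then be solved in time $Z^{1-\epsilon}\ell^{O(1)}$.

**Proposition 4.2.** Assume randomized SETH, and let $\beta=1$, $0<p<1/5$, $L=2$ and $\gamma=5$. If $\vartheta<\frac1{2p}-\frac12$, no exact algorithm has average time $O(n^\vartheta)$ uniformly over the distributions allowed by Assumption 3.1, even when all numbers have $O(n)$ bits.

*Proof.* We may assume $\vartheta>2$. Given a Partition instance $w_1,\dots,w_\ell$ with sum $Z$, put
$$n=\big\lceil(\ell Z^{2p})^{1/(1-p)}\big\rceil,\qquad h=5nZ.$$
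Let $r_i=hw_i$ for $i\le\ell$ and $r_i=0$ otherwise. Let the centers be independent uniform $n$-bit fractions. Assumption 3.1 holds because $\sum_ir_i^p\le\ell(5nZ^2)^p\le5n$.

At every vertex,
$$
f(s)+y_0^2=2n\sum_i(c_i-y_0/n)r_is_i-h^2\Big(\sum_iw_is_i\Big)^2 .
$$
The first term has absolute value at most $2nhZ=\frac25h^2$. A partition therefore exists exactly when $f^*+y_0^2>-h^2/2$.

Building the data and evaluating this test take time $n^{2+o(1)}$. Partition is thus solved in expected time $Z^{2p\vartheta/(1-p)}\ell^{O(1)}$, where the exponent of $Z$ is below one. Truncating long runs gives a bounded-error algorithm, a contradiction. ∎

The best exponent of the average time under Assumption 3.1 is therefore $\frac1{2p}+O(1)$ as $p\to0$ with $\beta=1$. The lower bound uses radii that are not identically distributed.

### 4.3. Why a sharper estimate of the clique number would not suffice

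Take unit radii and centers uniform on $[0,1]$. With probability $n^{-n}$, all centers lie in $[0,1/n]$, and then $\omega=n$. No estimate of $\omega$ can therefore give a tail bound better than $e^{-O(n\log n)}$. The calculation of RČS already reaches this order, although they state a weaker bound.

Now let the centers have distribution function $x^\beta$ on $[0,1]$, an instance of the "unfriendly" distributions of RČS. Each narrowed interval contains $0$ with probability $n^{-\beta}$, so $\mathsf E2^\omega\ge2^{n^{1-\beta}}$. On the same data, Algorithm 1 has polynomial average time for every $\beta>0$, and linear average time for $\beta>(\sqrt5-1)/2$.

### 4.4. What remains open

We do not know whether the threshold $(\sqrt5-1)/2$ can be lowered, or whether the factor $\log n$ can be removed for $p\le1$. Assumption 3.1 allows a center to depend on its radius, but the center must remain spread out once the radius is known. Models in which the radius determines the center, including the extremal example of RČS, are not covered.
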